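\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\rk}{\mathrm{rank}_{\mathrm{B}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tu}[1]{\langle #1\rangle}
\newcommand{\ClusterCut}{\textsc{ClusterCut}}
\newcommand{\Staircase}{\textsc{Staircase}}

\title{Constant-Ratio From-Below Boolean Matrix Factorization Takes $2^{\Theta(k)}$ Factors\\ Unless $\mathrm{P}=\mathrm{NP}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A from-below approximation of a Boolean matrix covers some of its 1s by rectangles, called factors, that contain no 0. Let $\opt_k$ be the least number of 1s left uncovered by $k$ factors. We ask how many factors, as a function of $k$ alone, a polynomial-time algorithm needs to keep its error within a constant multiple of $\opt_k$, where the constant may depend on $k$. We give an algorithm that uses $4^k$ factors and prove that $2^{(k-32)/24}$ factors are not enough unless $\mathrm{P}=\mathrm{NP}$. If 0s may be covered, $k$ factors are known to suffice. We also describe what is achievable below this threshold. Assuming $\mathrm{P}\ne\mathrm{NP}$, for fixed $2\le k\le K\le 2^{ck/\log k}$, where $c>0$ is a small absolute constant, the best polynomial-time ratio with $K$ factors on $n\times n$ matrices is $n^{\Theta(k/K)}$. The lower bounds use a recent theorem of Fei, Minzer, and Wang on graph coloring.
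\end{abstract}

\section{Introduction}

Boolean matrix factorization (BMF) describes a Boolean matrix, exactly or approximately, as a union of a few rectangles. Many BMF algorithms use only rectangles that contain no 0. Belohlavek and Trnecka \cite{BeTr} named the results from-below approximations and argued in their favor. A covered 0 cannot be repaired by later factors, and in their experiments the restricted algorithms outperformed the unrestricted ones. They required a good algorithm to reach a small error with few factors. This leads to a question that experiments cannot settle. If $k$ factors approximate a matrix well from below, how many factors does an efficient algorithm need to do comparably well?

Two known facts suggest the answer $k$, at least for fixed $k$. An exact decomposition with $k$ factors, if one exists, can be found in polynomial time. Moreover, if 0s may be covered, a randomized polynomial-time algorithm finds $k$ factors whose error is within a ratio $1+\delta$ of the optimum, for any fixed $\delta>0$ \cite{Ban,Fom}.

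We show that, assuming $\mathrm{P}\neq\mathrm{NP}$, the answer for from-below approximations is exponential in $k$. On some $n\times n$ matrices, a polynomial-time algorithm limited to $K\le 2^{(k-32)/24}$ factors misses the best $k$-factor error by a ratio polynomial in $n$. On the other hand, $4^k$ factors suffice for a ratio that does not depend on $n$. Below this threshold, extra factors help at a definite rate. With $Jk$ factors one can achieve the ratio $O(n^{1/J})$ for fixed $k$, and the exponent $1/J$ is optimal up to an absolute constant as long as $Jk\le 2^{10^{-6}k/\log k}$.

Our starting point is the view of \cite{BeTr} that the entries of a matrix differ in significance. When rows and columns are repeated, the entries that a good approximation must cover form a staircase. The algorithms cover such a staircase step by step. For the lower bounds, we place 0s in the insignificant part of the matrix according to the edges of a graph. If the graph has no large independent set, every step needs factors of its own. If the graph is 8-colorable, $2^d$ steps can be covered by $O(d)$ factors, which together carry out a comparison of two $d$-digit numbers.

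The results concern the worst case, and the constants are not optimized. We close with open problems.

\section{Preliminaries and Related Work}

\subsection{Notation and Basic Notions}

Let $I$ be an $n\times m$ Boolean matrix. A \emph{rectangle in $I$} is a product $C\times D$ of a set of rows and a set of columns on which $I$ contains only 1s. We also call such rectangles \emph{factors}. The \emph{Boolean rank} $\rk(I)$ is the least number of rectangles in $I$ that cover all its 1s. A matrix of Boolean rank at most $k$ has at most $2^k$ distinct rows and at most $2^k$ distinct columns. We write $\|I-M\|$ for the number of entries in which $I$ and $M$ differ. Logarithms are binary.

For a set $\mathcal F$ of rectangles in $I$, the \emph{error} $E(I,\mathcal F)$ is the number of 1s of $I$ not covered by $\mathcal F$. Put
\[
 \opt_k(I)=\min\{E(I,\mathcal F)\mid \mathcal F\text{ is a set of at most $k$ rectangles in } I\}.
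\]
The maximal rectangles in $I$ are its \emph{formal concepts}. Enlarging factors to formal concepts does not increase the error \cite[Theorem 1]{BeTr}, so all our results hold equally for factorizations by formal concepts.

Fix $k\le K$. A \emph{$(k,K)$-algorithm with ratio $\rho$} returns for every $I$ a set $\mathcal F$ of at most $K$ rectangles in $I$ such that
\[
 E(I,\mathcal F)\le \rho\cdot\opt_k(I).
\]
This relaxes the from-below versions of both problems considered in \cite{BeTr}. The Discrete Basis Problem (DBP) prescribes the number of factors and minimizes the error. The Approximate Factorization Problem (AFP) prescribes the error and minimizes the number of factors. A $(k,K)$-algorithm may exceed both quantities.

Besides standard algorithms for minimum cuts and shortest paths, we use two results from the literature.

\begin{theorem}[{Fei, Minzer, Wang \cite[Corollary 1.9]{FMW}}]\label{thm:fmw}
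For every fixed $\delta>0$, it is NP-hard to distinguish 8-colorable graphs from graphs in which every independent set contains less than a $\delta$ fraction of the vertices.
\end{theorem}

\begin{theorem}[Jain, Vazirani \cite{JaVa}]\label{thm:jv}
Given a list of points in a metric space and an integer $\kappa\ge1$, one can choose in polynomial time at most $\kappa$ of the points as centers so that the sum of the distances from the points to their nearest centers is at most $6$ times the minimum possible.
\end{theorem}

\subsection{Related Work}

DBP is due to Miettinen et al.\ \cite{Mie}. From-below approximations were studied as tilings by Geerts, Goethals, and Mielik\"ainen \cite{GGM}, and by means of concept lattices in \cite{BeTr}. The approximation schemes of Ban et al.\ \cite{Ban} and Fomin et al.\ \cite{Fom} solve DBP within the ratio $1+\delta$ for fixed $k$ and $\delta$, but their factors may cover 0s.

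For $k=1$, computing $\opt_k$ amounts to the maximum edge biclique problem, which is NP-hard \cite{Pee}. Hochbaum \cite{Hoc} approximated the number of uncovered 1s in this case within the ratio $2$, using minimum cuts. Manurangsi \cite{Man} proved strong conditional inapproximability for the number of covered 1s, which is a different objective.

The Boolean rank of $n\times n$ matrices is NP-hard to approximate within $n^{1-\delta}$, by a reduction from graph coloring \cite{CHHK}. There the optimum grows polynomially with $n$, so the gap is polynomial in the optimum. For fixed $k$, the condition $\rk(I)\le k$ can be tested by removing duplicate rows and columns and searching exhaustively; see \cite{CIK} for the dependence on $k$. We know of no published lower bound on the number of extra factors needed for a bounded ratio when $k$ is fixed.

Several of our tools have precedents. Clustering the rows into $2^k$ groups is used for general binary factorizations by Kumar et al.\ \cite{KPRW}. The chains of minimum cuts in Section~\ref{sec:alg} resemble Sidney's decomposition in scheduling \cite{Sid}. The linear schemes of Section~\ref{sec:schemes} are relatives of span programs \cite{KaWi}, and Lemma~\ref{lem:gadget} adapts the construction of secret sharing schemes from random linear codes \cite{CCGHV}.

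\section{Staircases and Hardness of From-Below Approximations}

\subsection{Role of Entries in Matrices with Repeated Rows and Columns}

Let $T\ge2$. We say that a square Boolean matrix $H$ \emph{has $T$ levels} if its rows, and likewise its columns, are divided into groups of equal size numbered $0,\dots,T-1$. An entry in a row of level $s$ and a column of level $t$ is \emph{upper} if $s\le t$ and \emph{lower} if $s>t$. The upper entries form a staircase. Let $\cov(H)$ be the least number of rectangles in $H$ that cover all upper 1s. These rectangles may leave lower 1s uncovered, but they must avoid all 0s, including the lower ones.

For an integer $w\ge1$, let $H^{[w]}$ result from $H$ by taking $w^{T-1-s}$ copies of each row of level $s$ and $w^t$ copies of each column of level $t$.

\begin{lemma}\label{lem:blow}
Let $H$ be an $h\times h$ matrix with $T$ levels. Then $H^{[w]}$ is a square matrix with at most $hw^{T-1}$ rows, and:
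\begin{itemize}
\item[\emph{(a)}] if $\cov(H)\le k$, then $\opt_k(H^{[w]})\le h^2w^{T-2}$;
\item[\emph{(b)}] if $\cov(H)>K$, then $\opt_K(H^{[w]})\ge w^{T-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
Both dimensions equal $(h/T)(1+w+\dots+w^{T-1})$. An entry of $H$ with levels $s,t$ has $w^{T-1+t-s}$ copies. This number is at least $w^{T-1}$ for an upper entry and at most $w^{T-2}$ for a lower one.

(a) Take $k$ rectangles covering the upper 1s of $H$ and replace each row and column by all its copies. Only copies of lower entries can remain uncovered.

(b) Take at most $K$ formal concepts of $H^{[w]}$ attaining $\opt_K$. Each contains all or none of the copies of any row or column, so it comes from a rectangle in $H$. These rectangles miss an upper 1 of $H$, and all its copies are uncovered.
\end{proof}

It therefore suffices to show that $\cov(H)$ is hard to approximate when $T$ is fixed.

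\subsection{Linear Schemes and Graph Coloring}\label{sec:schemes}

A \emph{pattern} is a matrix $P$ with $T\ge2$ levels all of whose lower entries are 0. We index its rows and its columns by the same set $\Lambda$.

\begin{example}\label{ex:tri}
The \emph{triangular pattern} has $\Lambda=\{0,\dots,T-1\}$, and $P_{st}=1$ if and only if $s\le t$. A rectangle containing $\tu{s,s}$ and $\tu{t,t}$ with $s>t$ would contain the 0 at $\tu{s,t}$. Hence $\rk(P)=T$. The diagonal is the essential part of $P$ in the sense of \cite{BeTr}.
\end{example}

Let $\F$ be the field with 8 elements and let $W$ be a finite-dimensional vector space over $\F$. A \emph{test} consists of two sets $S,S'\subseteq\Lambda$ and a condition on a vector $\Delta\in W$. The condition is either $\ell(\Delta)=0$ or $\ell(\Delta)\ne0$, for a linear functional $\ell$ on $W$. The test is \emph{active} at an entry $\tu{a,b}$ if $a\in S$ and $b\in S'$. It \emph{fires} at $\tu{a,b,\Delta}$ if it is active at $\tu{a,b}$ and $\Delta$ satisfies its condition. Multiplying $\Delta$ by a nonzero scalar does not change which tests fire.

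A list of tests is a \emph{linear scheme} for a pattern $P$ if:
\begin{itemize}
\item[(L1)] for every upper entry $\tu{a,b}$ with $P_{ab}=1$ and every $\Delta\in W$, some test fires at $\tu{a,b,\Delta}$;
\item[(L2)] no test is active at an upper entry $\tu{a,b}$ with $P_{ab}=0$;
\item[(L3)] for every lower entry $\tu{a,b}$, there is a vector $\Delta_{\tu{a,b}}\in W$ such that no test fires at $\tu{a,b,\Delta_{\tu{a,b}}}$.
\end{itemize}

We now combine a pattern $P$ with a graph $G$ on a vertex set $V$. Let $\Pi$ be the set of lower entries of $P$, and consider tuples $z=(z_\pi)_{\pi\in\Pi}\in V^\Pi$. Write $z\sim_\pi z'$ if $z_\pi$ and $z'_\pi$ are adjacent in $G$ and the tuples agree in all other coordinates. The matrix $H=H(P,G)$ has rows and columns indexed by $\Lambda\times V^\Pi$, where $(a,z)$ has the level of $a$. Its entries are
\[
 H_{(a,z),(b,z')}=
 \begin{cases}
  P_{ab} & \text{if $\tu{a,b}$ is upper},\\
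  0 & \text{if $\tu{a,b}$ is lower and $z\sim_{\tu{a,b}}z'$},\\
  1 & \text{otherwise}.
 \end{cases}
\]
Only the lower entries depend on the edges of $G$.

\begin{lemma}\label{lem:graph}
Let $H=H(P,G)$.
\begin{itemize}
\item[\emph{(a)}] If $P$ has a linear scheme with $L$ tests and $G$ is 8-colorable, then $\cov(H)\le 8L$.
\item[\emph{(b)}] If $\rk(P)>K$ and every independent set of $G$ has fewer than $4^{-K|\Lambda|}|V|$ vertices, then $\cov(H)>K$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\chi\colon V\to\F$ be a proper coloring. Using the vectors from (L3), put
\[
 g(z)=\sum_{\pi\in\Pi}\chi(z_\pi)\,\Delta_\pi\in W.
\]
For each test, with sets $S,S'$ and functional $\ell$, and each $\xi\in\F$, form a product of rows and columns as follows. Its rows are the $(a,z)$ with $a\in S$ and $\ell(g(z))=\xi$. If the condition of the test is $\ell(\Delta)=0$, its columns are the $(b,z')$ with $b\in S'$ and $\ell(g(z'))=\xi$. Otherwise, they are those with $b\in S'$ and $\ell(g(z'))\neq\xi$.

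By linearity, the entry in row $(a,z)$ and column $(b,z')$ lies in one of these $8L$ products if and only if some test fires at $\tu{a,b,g(z)-g(z')}$. Thus all upper 1s are covered by (L1), and no upper 0 is covered by (L2). At a lower 0 we have $z\sim_\pi z'$ for $\pi=\tu{a,b}$, and so
\[
 g(z)-g(z')=\bigl(\chi(z_\pi)-\chi(z'_\pi)\bigr)\Delta_\pi .
\]
The scalar is nonzero because $\chi$ is proper. By (L3), this entry is not covered. Hence the products are rectangles in $H$.

(b) Suppose that rectangles $C_1\times D_1,\dots,C_K\times D_K$ in $H$, some possibly empty, cover all upper 1s. For $z\in V^\Pi$, let
\[
 C_l(z)=\{a\mid (a,z)\in C_l\},\qquad D_l(z)=\{b\mid (b,z)\in D_l\}.
\]
The list of these $2K$ subsets of $\Lambda$ takes at most $4^{K|\Lambda|}$ values. It is therefore constant on a set $Z$ containing at least a $4^{-K|\Lambda|}$ fraction of $V^\Pi$. Denote the constant values by $C'_l$ and $D'_l$. We show that the products $C'_l\times D'_l$ form an exact decomposition of $P$, which contradicts $\rk(P)>K$.

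For an upper entry $\tu{a,b}$ and any $z\in Z$, we have $P_{ab}=H_{(a,z),(b,z)}$. So $\tu{a,b}$ lies in some $C'_l\times D'_l$ if and only if $P_{ab}=1$.

Let $\pi=\tu{a,b}$ be a lower entry. By averaging, we can fix all coordinates other than $\pi$ so that at least $4^{-K|\Lambda|}|V|$ values of the remaining coordinate give a tuple in $Z$. Two of these values are adjacent in $G$. This yields $z,z'\in Z$ with $z\sim_\pi z'$. If $\pi$ were in $C'_l\times D'_l$, then $C_l\times D_l$ would contain the 0 in row $(a,z)$ and column $(b,z')$, which is impossible.
\end{proof}

The two lemmas turn any pattern with a short scheme and a large rank into a hardness result.

\begin{theorem}\label{thm:transfer}
Fix $k$, $K$, and a pattern $P$ with $T$ levels such that $\rk(P)>K$ and $P$ has a linear scheme with at most $k/8$ tests. Fix $\beta$ with $0\le\beta<1/(T-1)$. Given an $n\times n$ Boolean matrix $I$ and an integer $\varepsilon\ge1$, it is NP-hard to distinguish between
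\begin{equation}\label{eq:gap}
 \opt_k(I)\le\varepsilon\qquad\text{and}\qquad \opt_K(I)>n^{\beta}\varepsilon .
\end{equation}
\end{theorem}
\begin{proof}
We reduce from Theorem~\ref{thm:fmw} with $\delta=4^{-K|\Lambda|}$. Since $\beta(T-1)<1$, there is a positive integer $\nu$ with
\[
 \nu-2>\beta\bigl(\nu(T-1)+1\bigr).
\]
Given $G$, let $H=H(P,G)$, and let $h\ge2$ be its number of rows. Put $w=h^\nu$, $I=H^{[w]}$, and $\varepsilon=h^2w^{T-2}$. As $P$ and $\nu$ are fixed, this takes polynomial time. Moreover, $n\le h^{\nu(T-1)+1}$.

If $G$ is 8-colorable, parts (a) of Lemmas~\ref{lem:graph} and~\ref{lem:blow} give $\opt_k(I)\le\varepsilon$. In the other case, parts (b) give
\[
 \opt_K(I)\ge w^{T-1}=h^{\nu-2}\varepsilon>n^\beta\varepsilon. \qedhere
\]
\end{proof}

\subsection{Exponential Lower Bound on the Number of Factors}

For $T\le2^d$, write a level $s$ in binary as $s_1\dots s_d$, with the most significant digit first. For $s\ne t$, let $p(s,t)$ be the first position in which $s$ and $t$ differ. At this position, $s$ has 0 and $t$ has 1 if $s<t$, and the reverse holds if $s>t$.

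\begin{lemma}\label{lem:tri}
The triangular pattern with $T\le 2^d$ levels has a linear scheme with $3d+1$ tests.
\end{lemma}
\begin{proof}
Let $W=\F^d$ and write $\Delta=(\Delta_1,\dots,\Delta_d)$. For $i=1,\dots,d$ and $e=0,1$, take the following tests.
\[
\begin{array}{lll}
\text{test} & \text{active at $\tu{s,t}$ if} & \text{condition}\\ \hline
A_{i,e} & s_i=e \text{ and } t_i=e & \Delta_i\ne0\\
B_i & s_i=0 \text{ and } t_i=1 & \Delta_1+\dots+\Delta_{i-1}=0\\
B_{d+1} & \text{always} & \Delta_1+\dots+\Delta_d=0
\end{array}
\]
There are no upper 0s, so (L2) holds.

For (L1), let $s\le t$. Put $p=p(s,t)$ if $s<t$, and $p=d+1$ if $s=t$. If $\Delta_i\neq0$ for some $i<p$, then $A_{i,s_i}$ fires. Otherwise $B_p$ fires.

For (L3), let $s>t$ and $p=p(s,t)$, and let $\Delta$ be the $p$th unit vector. An active test $A_{i,e}$ has $i\ne p$, so it does not fire. An active test $B_i$ has $i>p$, so its sum equals $1$ and it does not fire either.
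\end{proof}

\begin{theorem}\label{thm:exp}
Fix $k\le K\le 2^{(k-32)/24}$ and $0\le\beta<1/K$. Then it is NP-hard to distinguish the two cases in \eqref{eq:gap}.
\end{theorem}
\begin{proof}
Let $T=K+1$ and $d=\lfloor\log K\rfloor+1$, so that $T\le2^d$. The triangular pattern has rank $T>K$ by Example~\ref{ex:tri}, and $8(3d+1)\le24\log K+32\le k$. Apply Lemma~\ref{lem:tri} and Theorem~\ref{thm:transfer}.
\end{proof}

\begin{remark}
Lemma~\ref{lem:tri} holds over every field. The preprint \cite{OAI} states Theorem~\ref{thm:fmw} for 3-colorable graphs. With that result and the field with 3 elements, the same proof extends Theorem~\ref{thm:exp} to $K\le2^{(k-12)/9}$. We do not use this below.
\end{remark}

\subsection{Patterns That Need Many Factors on Every Level}

In the triangular pattern, each level accounts for one factor. We now make each level account for $\Omega(k)$ factors, which raises the exponent from $1/K$ to $\Omega(k/K)$. Such a pattern has upper 0s, and by (L2) all tests must be inactive there. The next lemma supplies tests with this property. We call the two components of an index $(x,y)$ its \emph{key} and its \emph{tag}.

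\begin{lemma}\label{lem:gadget}
For every integer $q\ge1$, there are a space $W$, a functional $\iota$ on $W$, and $8000q$ tests on the index set $\{0,1\}^q\times\{0,1\}^q$, all with conditions of the form $\ell(\Delta)\neq0$, such that the following hold at every entry $\tu{(x,y),(x',y')}$:
\begin{itemize}
\item[\emph{(a)}] if $x=x'$ and $y=y'$, no test is active;
\item[\emph{(b)}] if $x=x'$ and $y\neq y'$, some test fires for every $\Delta\ne0$;
\item[\emph{(c)}] if $x\neq x'$, there is $\Delta$ with $\iota(\Delta)=1$ for which no test fires.
\end{itemize}
\end{lemma}
\begin{proof}
Let $W=\F^{2q}$, $L=8000q$, and $\sigma=1/200$. Make all the following choices independently. Choose functionals $\iota,\ell_1,\dots,\ell_L$ uniformly. For each $l\le L$, put each key into a set $X_l$ with probability $\sigma$, and each tag into a set $Y_l$ with probability $1/2$. Test $l$ has the condition $\ell_l(\Delta)\ne0$ and the sets
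\[
 S=X_l\times Y_l,\qquad S'=X_l\times(\{0,1\}^q\setminus Y_l).
\]
These sets are disjoint, so (a) always holds.

Fix $x$, $y\ne y'$, and $\Delta\ne0$. The tests fire independently, each with probability $\sigma\cdot\frac14\cdot\frac78$. By the union bound, (b) fails with probability at most
\[
 2^{3q}\,8^{2q}\,e^{-7\sigma L/32}=e^{(9\ln2-8.75)q}<e^{-2}.
\]

Fix $x\ne x'$, and let $\mu$ be the number of $l$ with $x,x'\in X_l$. Only these tests can be active, whatever the tags are. If $\iota$ is outside the span of their functionals, there is a vector $\Delta$ on which they all vanish and $\iota(\Delta)=1$. The span has at most $8^\mu$ elements, so it contains $\iota$ with probability at most
\[
 8^{-2q}\,\mathbb{E}[8^\mu]=8^{-2q}(1+7\sigma^2)^L.
\]
Thus (c) fails with probability at most
\[
 2^{2q}\,8^{-2q}\,e^{7\sigma^2L}=e^{(1.4-4\ln 2)q}<e^{-1}.
\]
Since $e^{-2}+e^{-1}<1$, some choice satisfies (a)--(c).
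\end{proof}

Let $P^{T,r}$ be the pattern with $\Lambda=\{0,\dots,T-1\}\times\{0,1\}^r$, where $(s,y)$ has level $s$, and
\[
 P^{T,r}_{(s,y),(t,y')}=1\quad\text{if and only if}\quad s<t,\ \text{ or }\ s=t\text{ and }y\ne y'.
\]

\begin{lemma}\label{lem:many}
We have $\rk(P^{T,r})\ge rT$. If $d\ge2$ is a power of two, $T\le2^d$, and $d\log d\le r$, then $P^{T,r}$ has a linear scheme with at most $12003r$ tests.
\end{lemma}
\begin{proof}
As in Example~\ref{ex:tri}, a rectangle in $P^{T,r}$ meets at most one of the $T$ diagonal blocks. Each block has $2^r$ distinct rows and thus needs at least $r$ rectangles. This proves the bound on the rank.

Halve the interval of positions $\{1,\dots,d\}$ repeatedly, and let $\mathcal Q$ be the family of all intervals of length at least $2$ that arise, including the whole interval. Let $Q^-$ and $Q^+$ be the left and right halves of $Q\in\mathcal Q$. For positions $p<i$, there is exactly one $Q\in\mathcal Q$ with $p\in Q^-$ and $i\in Q^+$.

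For each $Q\in\mathcal Q$, take a copy $W_Q,\iota_Q$ of the construction in Lemma~\ref{lem:gadget} with $q=|Q|/2$. In this copy, the key of $(s,y)$ consists of the digits of $s$ in $Q^-$, and its tag consists of the digits of $s$ in $Q^+$. Take one more copy $W_*,\iota_*$ with $q=r$. Here the key of $(s,y)$ is $s$, padded with zeros to length $r\ge d$, and the tag is $y$.

Let $W$ be the direct sum of these spaces, and denote the components of $\Delta\in W$ by $\Delta_Q$ and $\Delta_*$. The scheme consists of the tests of all copies, each applied to its own component, and the following tests for $i\le d$, $j\le r$, and $e=0,1$.
\[
\begin{array}{lll}
\text{test} & \text{active at $\tu{(s,y),(t,y')}$ if} & \text{condition}\\ \hline
B_i & s_i=0\text{ and } t_i=1 & \sum_{Q:\,i\in Q^+}\iota_Q(\Delta_Q)=0\\
B^*_{j,e} & y_j=e\text{ and } y'_j\ne e & \iota_*(\Delta_*)=0
\end{array}
\]
The number of tests is $4000\,d\log d+8000r+d+2r\le12003r$.

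For (L2), an upper 0 has $s=t$ and $y=y'$. No test in the table is active there, and by Lemma~\ref{lem:gadget}(a) no test of a copy is active.

For (L1), consider an upper 1 and a vector $\Delta$ for which no test of a copy fires. If $s=t$ and $y\ne y'$, then $\Delta_*=0$ by Lemma~\ref{lem:gadget}(b), so some $B^*_{j,e}$ fires. If $s<t$, let $p=p(s,t)$. In every copy $Q$ with $p\in Q^+$, the keys agree and the tags differ. So $\Delta_Q=0$ for all these $Q$, and $B_p$ fires.

For (L3), let $s>t$ and $p=p(s,t)$. The keys differ in the copy $*$ and in every copy $Q$ with $p\in Q^-$. Choose these components of $\Delta$ by Lemma~\ref{lem:gadget}(c), and set the others to $0$. No test of a copy fires. No $B^*_{j,e}$ fires, because $\iota_*(\Delta_*)=1$. If $B_i$ is active, then $i>p$. Exactly one term of its sum has $p\in Q^-$, so the sum equals $1$ and $B_i$ does not fire.
\end{proof}

\begin{theorem}\label{thm:rate}
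Let $c=10^{-6}$. Fix $2\le k\le K\le 2^{ck/\log k}$ and $0\le\beta<ck/K$. Then it is NP-hard to distinguish the two cases in \eqref{eq:gap}.
\end{theorem}
\begin{proof}
The assumptions give $ck\ge\log^2k\ge1$, so $k\ge10^6$. Put $r=\lfloor k/10^5\rfloor\ge5ck$ and $T=\lfloor K/r\rfloor+1$. Then $2\le T\le K+1$, $rT>K$, and $1/(T-1)\ge r/K>\beta$.

Let $d$ be the least power of two with $d\ge\log(K+1)$. Then $T\le 2^d$ and $2\le d\le4\log K\le4ck/\log k$. Consequently $d\log d\le4ck\le r$. Since $8\cdot12003r\le k$, Lemma~\ref{lem:many} and Theorem~\ref{thm:transfer} apply to $P^{T,r}$.
\end{proof}

The reduction is deterministic. The random choices in Lemma~\ref{lem:gadget} occur only in its analysis.

\section{\ClusterCut\ and \Staircase: Two BMF Algorithms}\label{sec:alg}

We now show that staircases also lead to algorithms. Throughout this section, $M^*$ denotes the Boolean matrix whose 1s are the entries covered by an optimal set of at most $k$ rectangles in $I$. Thus $\rk(M^*)\le k$, every 1 of $M^*$ is a 1 of $I$, and $\|I-M^*\|=\opt_k(I)$. The algorithms do not know $M^*$. Put $\kappa=2^k$.

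The first algorithm, \ClusterCut, divides the rows into at most $\kappa$ clusters. A cluster $C$, together with the set $D$ of columns in which its center has a 1, forms a \emph{block} $C\times D$. A block may contain 0s, so we must cover most of it while avoiding them.

For integers $0\le u\le|C|$ and $0\le v\le|D|$, call $(u,v)$ \emph{feasible} if all 0s of the block can be removed by deleting at most $u$ rows and at most $v$ columns. We test this approximately. Let $u,v\ge1$, and consider the bipartite graph on $C$ and $D$ whose edges are the 0s. Give each row weight $1/u$ and each column weight $1/v$, and compute a vertex cover of minimum weight by a minimum cut. \emph{Accept} $(u,v)$ if the weight is at most $2$, and let $R(u,v)$ be the rectangle left after deleting the cover. If $u=0$, delete exactly the columns that contain a 0 of the block, and accept if there are at most $v$ of them. The case $v=0$ is symmetric.

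Every feasible pair is accepted. For every accepted pair, $R(u,v)$ is a possibly empty rectangle in $I$ that omits at most $2u$ rows and $2v$ columns of the block.

A \emph{chain} is a sequence of accepted pairs $(u_1,v_1),\dots,(u_l,v_l)$ with $l\le\kappa$ and $u_l=0$. Its \emph{cost} is $\sum_{j=1}^l u_{j-1}v_j$, where $u_0=|C|$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$n\times m$ Boolean matrix $I$, integer $k\ge1$}
\KwOut{set $\mathcal F$ of at most $4^k$ rectangles in $I$}
\lIf{$2^k\ge n$}{\Return{one rectangle per row, covering its 1s}}
cluster the rows by Theorem~\ref{thm:jv}, using the Hamming distance and $\kappa=2^k$\;
$\mathcal F\leftarrow\emptyset$\;
\ForEach{block $C\times D$}{
 compute all accepted pairs and their rectangles\;
 find a chain of minimum cost and add its rectangles to $\mathcal F$\;
}
\Return{$\mathcal F$}
\caption{\ClusterCut}
\end{algorithm}

\begin{lemma}\label{lem:chain}
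Suppose that $M^*$ has exactly $\zeta$ entries equal to 0 in the block $C\times D$. Then the rectangles of a chain of minimum cost leave at most $4\kappa^2\zeta$ entries of the block uncovered.
\end{lemma}
\begin{proof}
Consider any chain. Assign each row of $C$ to the first $j$ for which $R(u_j,v_j)$ does not omit it. Such $j$ exists because $u_l=0$. At most $2u_{j-1}$ rows are assigned to $j$, and each has at most $2v_j$ uncovered entries in the block. So the number of uncovered entries is at most four times the cost.

It remains to find a chain of cost at most $\kappa^2\zeta$. Divide $C$ into classes $C_1,\dots,C_l$ of rows that are equal in $M^*$, so that $l\le\kappa$. Let $Z_a\subseteq D$ be the set of columns in which the rows of $C_a$ have 0 in $M^*$. Number the classes so that $|Z_1|\le\dots\le|Z_l|$, and put
\[
 u_j=\sum_{a>j}|C_a|,\qquad v_j=|Z_1\cup\dots\cup Z_j|.
\]
Every 0 of $I$ is a 0 of $M^*$, so these pairs are feasible and form a chain. For $j\le a$ we have $v_j\le\kappa|Z_a|$. Hence the cost is
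\[
 \sum_{a=1}^l|C_a|\sum_{j\le a}v_j\le\kappa^2\sum_{a=1}^l|C_a||Z_a|=\kappa^2\zeta. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cc}
\ClusterCut\ runs in time polynomial in $n$ and $m$, uniformly in $k$. It returns at most $4^k$ rectangles in $I$ with error at most $4^{k+3}\opt_k(I)$.
\end{theorem}
\begin{proof}
If $2^k\ge n$, the output is exact and has at most $2^k$ rectangles. Let $\kappa<n$. There are at most $\kappa$ blocks, each contributing at most $\kappa$ rectangles. A block has at most $(n+1)(m+1)$ pairs, and a cheapest chain is a shortest path with at most $\kappa$ steps on the accepted pairs. So the running time is polynomial.

In each of the at most $\kappa$ classes of equal rows of $M^*$, choose as a center the row of $I$ nearest to the common row of $M^*$. By the triangle inequality, these centers give total distance at most $2\opt_k(I)$. Let $M'$ be the matrix whose 1s are the entries of the computed blocks. By Theorem~\ref{thm:jv},
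\[
 \|I-M'\|\le12\opt_k(I),\qquad\text{and hence}\qquad \|M'-M^*\|\le13\opt_k(I).
\]
The first bound limits the number of 1s of $I$ outside the blocks. The blocks are disjoint, so the second limits the sum of the numbers $\zeta$ in Lemma~\ref{lem:chain}. The error is therefore at most $(12+52\kappa^2)\opt_k(I)\le4^{k+3}\opt_k(I)$.
\end{proof}

\begin{remark}
The authors of \cite{BeTr} ask for a single decomposition whose first factors already cover the data well. For $n\ge2$, list the outputs of \ClusterCut\ for $k=1,\dots,\lceil\log n\rceil$ one after another. This gives an exact decomposition in polynomial time. For every $k$, it has a prefix of at most $\frac43\,4^k$ factors with error at most $4^{k+3}\opt_k(I)$.
\end{remark}

The second algorithm, \Staircase, trades error for fewer factors. Let $M$ be the matrix whose 1s are the entries covered by the output of \ClusterCut. The \emph{multiplicity} of a row is the number of rows of $M$ equal to it, and similarly for columns. For $\theta,\theta'\ge1$, let $M[\theta,\theta']$ be the submatrix on the rows of multiplicity at least $\theta$ and the columns of multiplicity at least $\theta'$. An empty submatrix has rank $0$.

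\begin{lemma}\label{lem:step}
If $\theta\theta'>\|M-M^*\|$, then $\rk(M[\theta,\theta'])\le k$.
\end{lemma}
\begin{proof}
From each class of equal rows of $M$ of size at least $\theta$, choose one row uniformly at random. Independently, choose one column from each class of equal columns of size at least $\theta'$. Each entry is chosen with probability at most $1/(\theta\theta')$. So the expected number of chosen entries in which $M$ and $M^*$ differ is less than $1$, and for some choice there are none. Then $M[\theta,\theta']$ arises from a submatrix of $M^*$ by repeating rows and columns.
\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$n\times m$ Boolean matrix $I$, integers $k,J\ge1$}
\KwOut{set $\mathcal F$ of at most $Jk$ rectangles in $I$}
compute $M$ from \ClusterCut$(I,k)$\;
$\mathcal F\leftarrow\emptyset$\;
\For{$j=0,\dots,J-1$}{
 $\theta_j\leftarrow n^{j/J}$\;
 $\theta'_j\leftarrow$ the least positive integer with $\rk(M[\theta_j,\theta'_j])\le k$\;
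 add to $\mathcal F$ an exact decomposition of $M[\theta_j,\theta'_j]$ with at most $k$ factors\;
}
\Return{$\mathcal F$}
\caption{\Staircase}
\end{algorithm}

\begin{theorem}\label{thm:st}
There is a function $f$ such that \Staircase\ runs in time $f(k)\cdot\mathrm{poly}(n,m,J)$ and returns at most $Jk$ rectangles in $I$ with error at most $f(k)\,n^{1/J}\opt_k(I)$.
\end{theorem}
\begin{proof}
Since $\rk(M)\le4^k$, the matrix $M$ has at most $\lambda=2^{4^k}$ distinct rows and at most $\lambda$ distinct columns. After duplicates are removed, each rank test and each decomposition is an exhaustive search whose time depends only on $k$. Also, $\theta'_j\le m+1$. This gives the running time. Rectangles in $M$ are rectangles in $I$, and at most $Jk$ are returned.

Let $\eta=\|M-M^*\|$. By Theorem~\ref{thm:cc}, $\eta\le(4^{k+3}+1)\opt_k(I)$. By Lemma~\ref{lem:step}, $\theta'_j\le\lfloor\eta/\theta_j\rfloor+1$.

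Consider a class of $a$ equal rows and a class of $b$ equal columns of $M$, on whose product $M$ equals 1. Choose $j\in\{0,\dots,J-1\}$ with $\theta_j\le a\le n^{1/J}\theta_j$. If $b\ge\theta'_j$, the product is covered in step $j$. Otherwise $b\le\eta/\theta_j$, and the product has $ab\le n^{1/J}\eta$ entries. There are at most $\lambda^2$ such products. Hence
\[
 E(I,\mathcal F)\le\|I-M\|+\lambda^2n^{1/J}\eta\le(\lambda^2+1)(4^{k+3}+1)\,n^{1/J}\opt_k(I). \qedhere
\]
\end{proof}

\section{Comparison of the Bounds}

For fixed $k\le K$, let $\beta(k,K)$ be the infimum of all $\beta\ge0$ for which there is a polynomial-time $(k,K)$-algorithm with ratio $O((n+m)^\beta)$. The hidden constant and the polynomial may depend on $k$, $K$, and $\beta$. Let $K^*(k)$ be the least $K\ge k$ for which there is a polynomial-time $(k,K)$-algorithm whose ratio is a constant, again depending on $k$.

\begin{theorem}\label{thm:main}
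Assume $\mathrm P\ne\mathrm{NP}$, and let $2\le k\le K$ and $c=10^{-6}$.
\begin{itemize}
\item[\emph{(a)}] $2^{(k-32)/24}<K^*(k)\le4^k$.
\item[\emph{(b)}] If $K\le2^{ck/\log k}$, then $ck/K\le\beta(k,K)\le2k/K$.
\item[\emph{(c)}] If $K\le2^{(k-32)/24}$, then $1/K\le\beta(k,K)\le2k/K$.
\end{itemize}
The upper bounds hold without the assumption $\mathrm P\ne\mathrm{NP}$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:cc} gives $K^*(k)\le4^k$. Theorem~\ref{thm:st} with $J=\lfloor K/k\rfloor$ gives $\beta(k,K)\le1/J\le2k/K$.

Suppose that a polynomial-time $(k,K)$-algorithm has ratio $O((n+m)^{\beta_0})$, and let $\beta>\beta_0$. On sufficiently large $n\times n$ matrices, its error is at most $n^\beta\varepsilon$ in the first case of \eqref{eq:gap} and greater in the second. Smaller matrices can be handled exhaustively, so the two cases can be distinguished in polynomial time. The lower bounds in (b) and (c) now follow from Theorems~\ref{thm:rate} and~\ref{thm:exp}. A constant ratio implies $\beta(k,K)=0$, so (c) gives the lower bound in (a).
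\end{proof}

\begin{remark}
The hardness comes from the ban on covering 0s. In the first case of \eqref{eq:gap}, the schemes of \cite{Ban,Fom} find, with high probability, $k$ unrestricted factors with total error at most $(1+\delta)\varepsilon$. Yet it is NP-hard to find $K$ from-below factors with error at most $n^\beta\varepsilon$, for $K$ and $\beta$ as in Theorem~\ref{thm:exp}.
\end{remark}

\begin{remark}\label{rem:size}
The exponential bound concerns the worst case over all matrix sizes, and our hard matrices are very large in terms of $k$. Large matrices are unavoidable here. With $J=\lceil\log n\rceil$, \Staircase\ achieves the ratio $2f(k)$ using $k\lceil\log n\rceil$ factors. So a constant ratio can require $2^{\Omega(k)}$ factors only on matrices with $2^{2^{\Omega(k)}}$ rows.
\end{remark}

\section{Conclusions}

Assuming $\mathrm P\ne\mathrm{NP}$, a polynomial-time algorithm needs $2^{\Theta(k)}$ from-below factors in the worst case to match the best $k$ factors within a ratio depending only on $k$. For fixed $2\le k\le K\le2^{10^{-6}k/\log k}$, the best ratio with $K$ factors on $n\times n$ matrices is $n^{\Theta(k/K)}$. The good results of from-below algorithms reported in \cite{BeTr} therefore cannot be explained by a constant-ratio guarantee with $2^{o(k)}$ factors on all inputs. An explanation must use properties of the data or a different measure of quality.

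Several questions remain. We have not determined the base of the exponential, which our bounds place between $2^{1/24}$ and $4$. For $K$ in the range of Theorem~\ref{thm:main}(c) but not of (b), the bounds on $\beta(k,K)$ differ by a factor of $2k$. A linear scheme for $P^{T,r}$ with $O(r+\log T)$ tests would extend (b) to $K\le2^{\Omega(k)}$. It would also be useful to know which properties of the concept lattice of $I$ allow a constant ratio with $O(k)$ factors, and how the trade-off changes for three-way data.

\end{document}
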